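# Limits on certifying an oscillator with single-copy Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo certification estimates the fidelity of an oscillator to a pure target from a number of Wigner function values that does not depend on the photon number. We ask whether homodyne detection with feedback can make the number of *copies* independent of the photon number too, and show that it cannot. We allow any Gaussian protocol that acts on one copy at a time, including ancillas, squeezing and feedback. For an explicit single-mode target of mean photon number at most $N$, every such protocol needs $\exp\Omega(\sqrt{\log N/\log\log N})$ copies to estimate the fidelity within $1/5$. With polylogarithmically many copies, a pass/fail test for this target can tolerate an infidelity of at most $1/\log N$, up to powers of $\log\log N$. This threshold is sharp up to the same factors. Ideal homodyne detection with feedback attains it for every single-mode pure target of mean photon number at most $N$, using $O((\log N\log\log N)^2)$ copies.

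---

Cat states, grid states and other non-Gaussian states of a single oscillator are leading candidates for storing quantum information. Their quality is usually reported as the fidelity $F=\langle\psi|\sigma|\psi\rangle$ between the prepared state $\sigma$ and a pure target $\psi$. For an oscillator, the size of the system is set by the mean photon number $N$ of the target. We would like to know how the cost of finding $F$ grows with $N$.

Da Silva, Landon-Cardinal and Poulin [1] showed that $F$ can be estimated from the Wigner function at a number of random points that is independent of $N$ (see also [2] for qubits). Each value must itself be estimated by repeated parity measurements, however. Fawzi, Oufkir and Salzmann [3] proved that the Fock state $|N\rangle$ then requires $\Theta(N)$ copies. Their bound is specific to displaced parity measurements. If any measurement is allowed, one can project onto the target and the dependence on energy disappears.

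The natural intermediate choice is homodyne detection. Efficient Gaussian certification schemes exist for structured families of targets [4, 5]. For a general single-mode target, the guarantees we know of are polynomial in a photon cutoff [5, 6]. Those schemes fix the local oscillator phase during each pulse. Adjusting it in response to the photocurrent gives a more powerful measurement [7, 8], and for qubits, adaptive local measurements certify every pure state efficiently [9]. Feedback might therefore be expected to remove the dependence on $N$ altogether.

Here we show that a dependence remains, and we determine it for one figure of merit. We distinguish two tasks, each to be performed with success probability $2/3$ on independent copies of an arbitrary $\sigma$.

*Estimation* returns $F$ to within $1/5$.

*Testing with tolerance $\eta$* accepts if $F\ge1-\eta$ and rejects if $F\le1/4$.

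Table I summarizes the results. Testing costs a power of $\log N$, whereas estimation costs more than any such power. The tolerance at which polylogarithmic testing stops being possible is $(\log N)^{-1+o(1)}$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Copies for testing, $\eta=0$ | $\Omega\big(\log N/(\log\log N)^3\big)$ | $O\big((\log N\log\log N)^2\big)$ |
| Largest $\eta$ with $(\log N)^C$ copies | $\Omega\big(1/(\log N\log\log N)\big)$ | $O\big((\log\log N)^3/\log N\big)$ |
| Copies for estimation | $\exp\Omega\big(\sqrt{\log N/\log\log N}\big)$ | $O(\sqrt N)$ |

**Table I.** Single-copy Gaussian protocols, in the worst case over single-mode pure targets of mean photon number at most $N$. The exponent $C>2$ is any fixed constant. The impossibility results follow from Theorem 1, and the protocols from Theorems 2 and 3.

We first define the measurements, then describe the hard state and the matching protocol. The appendices contain the formal statements and proofs.

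*Gaussian protocols*—Write $X_\theta=e^{-i\theta}a+e^{i\theta}a^\dagger$. A Gaussian protocol attaches any finite number of vacuum modes to one copy of $\sigma$. It then alternates Gaussian unitaries with destructive homodyne measurements of single modes. Every choice may depend on classical randomness and on all earlier outcomes, including those from earlier copies. Only classical information passes from one copy to the next. This covers squeezed ancillas, heterodyne detection, and phase feedback with arbitrarily fine time resolution.

A known way to limit such protocols uses the positivity of the Wigner functions of their measurement operators [10]. Positivity alone gives nothing for our problem. The Weyl symbol of $|\psi\rangle\langle\psi|$ is bounded by 2, so both operators $\frac12(1\pm\frac12|\psi\rangle\langle\psi|)$ have nonnegative Wigner functions. Yet this measurement estimates $F$ from $O(1)$ copies. Our argument uses the order in which a Gaussian protocol acquires information.

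*A cat state with many scales*—For $z\in\mathbb R^2$, let $|z\rangle$ be the coherent state with $(\langle X_0\rangle,\langle X_{\pi/2}\rangle)=z$. Choose vectors $v_1,\dots,v_k$ with distinct directions and rapidly decreasing lengths. Up to a negligible correction, our target is
$$|\psi\rangle=\sum_{x\in\mathbb Z^k}\sqrt{\nu(x)}\;|x_1v_1+\dots+x_kv_k\rangle ,$$
where $\nu$ is a truncated Gaussian of width $b$ in each coordinate. Polynomial ratios between successive lengths suffice, so $k$ can be of order $\log N/\log\log N$.

A Gaussian protocol observes one direction of phase space at a time. Two components of $\psi$ can interfere only if that direction stays nearly orthogonal to their separation. Because the scales are resolved from coarse to fine, the protocol must commit to essentially one offset $x_j-x_j'$ at each scale. We prove that it can only see coherences with $|x-x'|^2\lesssim b^2\log k$, whereas a typical pair has $|x-x'|^2\approx2b^2k$. Random phases that vary slowly with $x$ then destroy the fidelity while barely changing the record.

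*Certification by homodyne feedback*—The protocol that matches this limit needs no squeezing. Its main experiment has three steps.

1. Heterodyne a random fraction $s$ of the pulse, with $\log\frac{s}{1-s}$ uniformly distributed. This selects one of about $\log N$ scales.
2. Split off a weak *pointer* from the remainder. Homodyne the rest, adjusting the phase so that, for the target, the record reveals almost nothing about the mean of one pointer quadrature.
3. Compare the pointer with its predicted conditional state. This costs $O(1)$ in variance, because the pointer carries $O(1)$ photons up to a displacement.

Testing a conditional state is an idea of Huang, Preskill and Soleimanifar [11]. Gupta, He and O'Donnell [9] telescope the infidelity over qubits and measure the others adaptively so as to protect one of them. We follow that plan, with phase-space scales in place of qubits. The decomposition over scales is an instance of Eldan's stochastic localization [12].

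*Scope*—Three qualifications apply. The lower bound is asymptotic, and we have not tried to make it bite at laboratory energies. It does not cover joint Gaussian operations on several copies. Finally, the feedback protocol assumes ideal detectors and uses polynomially many phase updates in $N$ per pulse, and we do not count its classical processing. Closing the gaps in the first and last rows of Table I remains open.

## Appendix A: Lower bound for Gaussian protocols

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $N$. Let $k=\Theta(\log N/\log\log N)$ be the largest integer with $k^{40k}\le N$. There is a single-mode pure target of mean photon number at most $N$ for which every single-copy Gaussian protocol that tests with tolerance $\eta\in[0,1/2]$ uses at least*
$$c\,\max\Big\{\frac{k}{\log^2k},\;k^{-11}\,2^{\sqrt{\eta k}/11}\Big\}$$
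*copies. This holds even if $\sigma$ is promised to have mean photon number at most $N$.*

An estimate within $1/5$ gives a test with $\eta=1/4$. A budget of $(\log N)^C$ copies forces $\eta k=O((\log\log N)^2)$. These observations give the entries of Table I. Throughout this appendix $k$ is large, and implied constants are absolute.

### Reduction to a classical observation process

Consider the part of a protocol that acts on one copy. Fix its classical randomness, and homodyne all leftover modes at the end, which can only help. On input $\phi$, the record $G$ then has density $|\langle G|\phi\rangle|^2$, where $\phi\mapsto\langle\,\cdot\,|\phi\rangle$ is a linear isometry into an $L^2$ space.

**Lemma 1.** *There are a Brownian motion $Y$ on $[0,1]$ and predictable unit vectors $n_t\in\mathbb R^2$ with the following property. Define*
$$\|p\|_t^2=\int_0^t(n_s\cdot p)^2ds,\qquad L_z(t)=\exp\Big(\int_0^t n_s\cdot z\,dY_s-\tfrac12\|z\|_t^2\Big),$$
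*and $w_t(z,z')=\mathbb E\sqrt{L_z(t)L_{z'}(t)}$. Then $\int|\langle G|z\rangle\langle z'|G\rangle|\,dG=w_1(z,z')$.*

*Proof.* Suppose there are $m$ modes in total. On input $|z\rangle$, the Wigner function is the density of a Gaussian vector $\xi\in\mathbb R^{2m}$ with mean $(z,0)$ and identity covariance. Gaussian unitaries act by affine symplectic maps, and homodyne detection acts by conditioning.

The outcomes are therefore adaptively chosen affine functions of $\xi$. Their linear parts are the position rows of a symplectic matrix, so they span a Lagrangian subspace. Gram–Schmidt orthogonalization gives an equivalent record $y_i=f_i\cdot\xi$, where the $f_i$ are orthonormal and $f_i$ is determined by $y_1,\dots,y_{i-1}$.

Write the first two components of $f_i$ as $\sqrt{\tau_i}\,n_i$ with $|n_i|=1$. Given the past, $y_i$ is normal with mean $\sqrt{\tau_i}\,n_i\cdot z$ and variance 1. Let $J$ be the matrix of the symplectic form. The vectors $f_i,Jf_i$ form an orthonormal basis, and $J$ preserves the plane of the input mode. Hence $\sum_i\tau_i=1$.

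Divide $[0,1]$ into consecutive intervals of lengths $\tau_i$, and set $n_t=n_i$ on the $i$th interval. For $z=0$, realize $y_i$ as the normalized increment of $Y$ there, or as independent noise if $\tau_i=0$. Then $L_z(1)$ is the likelihood ratio of the record for input $|z\rangle$ against the vacuum, which proves the claim. ∎

Each $L_z$ is a martingale of mean 1, so $w_t\le1$. We use three further facts. First, $\log L_z$ is quadratic in $z$. For convex weights $\alpha_i$, this gives
$$\prod_iL_{z_i}^{\alpha_i}=L_{\sum_i\alpha_iz_i}\exp\Big(-\tfrac12\sum_{i<j}\alpha_i\alpha_j\|z_i-z_j\|_t^2\Big).\tag{A1}$$

Second, let $p\wedge p'$ denote the determinant. If $|p|,|p'|\le D$, then $|p\wedge p'|\le D(|n\cdot p|+|n\cdot p'|)$ for every unit vector $n$. Therefore
$$\|p\|_t^2+\|p'\|_t^2\ge t\,(p\wedge p')^2/2D^2.\tag{A2}$$

Third, for $0<\rho<1$, Eq. (A1) gives $L_{z+p}\le L_z^{1-\rho}L_{z+p/\rho}^{\rho}\,e^{t|p|^2/2\rho}$. By Hölder's inequality,
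$$w_t(z+p,z'+p)\le e^{t|p|^2/2\rho}\,w_t(z,z')^{1-\rho}.\tag{A3}$$

### A single scale

Let $b=k^7$, let $\mu$ be the centered normal density of variance $b^2$, and let $\mathcal X=\{-k^8,\dots,k^8\}$. Note that
$$\mu\big(\tfrac{x+x'}2\big)=\sqrt{\mu(x)\mu(x')}\;e^{(x-x')^2/8b^2}.\tag{A4}$$

**Lemma 2.** *Let $t\le1$, $t|v|^2=k^6$ and $t_0=k^{-30}t$. Suppose that $d=z-z'$ satisfies $|d|\ge k^{14}|v|$ and $|d\wedge v|\ge|d||v|/k$. Then*
$$\sum_{x,x'\in\mathcal X}\mu\big(\tfrac{x+x'}2\big)\,w_t(z+xv,z'+x'v)\le\big(1+O(1/k)\big)\,w_{t_0}(z,z')+e^{-k^3/9}.$$

*Proof.* We use the intermediate time $t_1=k^{-9}t$. At this time the Gaussian envelope has been resolved but the individual points have not.

*Step 1: surviving offsets.* Let $I$ be the set of integers $|\delta|\le2k^8$ with $\|d+\delta v\|_{t_1}^2\le k^3$. Put $\Phi=\max_{\delta\in I}e^{\delta^2/8b^2}$, with $\Phi=0$ if $I$ is empty. Then $\Phi\le e^{k^2/2}$, and $\Phi$ is known at time $t_1$.

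By (A1), the event $x-x'\notin I$ contributes at most $e^{-k^3/8}$ to $w_t(z+xv,z'+x'v)$. By (A4), the sum in the lemma is therefore at most
$$\mathbb E\Big[\Phi\sum_{x,x'}\sqrt{\mu(x)\mu(x')L_{z+xv}(t)L_{z'+x'v}(t)}\Big]+|\mathcal X|^2e^{-k^3/8}.\tag{A5}$$

*Step 2: only one pair matters at time $t$.* Let $Z=\sum_x\mu(x)L_{z+xv}$, and define $Z'$ in the same way from $z'$. Let $x_*$ and $x_*'$ maximize $L_{z+xv}(t)$ and $L_{z'+x'v}(t)$. The term $(x_*,x'_*)$ of the inner sum is at most $\sqrt{Z(t)Z'(t)}$. A term with $x\ne x_*$ is at most
$$L_{z+xv}^{1/4}\,L_{z+x_*v}^{1/4}\,L_{z'+x'v}^{1/2},$$
and a symmetric bound holds if $x'\ne x'_*$.

There are at most $2|\mathcal X|^3$ such products with fixed indices. Apply (A2) to $p=(x-x_*)v$ and $p'=d+(x-x')v$, with $D=2|d|$. This gives $\|p\|_t^2+\|p'\|_t^2\ge k^4/8$. By (A1), each product has expectation at most $e^{-k^4/256}$.

Since $Z$ and $Z'$ are martingales, $\sqrt{ZZ'}$ is a supermartingale. The expectation in (A5) is thus at most
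$$\mathbb E\big[\Phi\sqrt{Z(t_1)Z'(t_1)}\big]+2|\mathcal X|^3e^{k^2/2-k^4/256}.\tag{A6}$$

*Step 3: sums become integrals at time $t_1$.* Put $\bar L_z=\int\mu(y)L_{z+yv}\,dy$. At time $t_1$ the integrand is a Gaussian function of $y$, with inverse variance $b^{-2}+\|v\|_{t_1}^2\le2k^{-3}$. Its sum over the integers is at most its integral plus its maximum. Hence $Z(t_1)\le(1+1/k)\bar L_z(t_1)$, and likewise for $Z'$.

The function $\log\bar L_z(t_1)$ is quadratic in $z$, with quadratic part $-\frac12\min_y(\|z+yv\|_{t_1}^2+y^2/b^2)$. At time $t_1$ we therefore have
$$\sqrt{\bar L_z\bar L_{z'}}=\bar L_{(z+z')/2}\,e^{-q/8},\qquad q=\min_{y\in\mathbb R}\big(\|d+yv\|_{t_1}^2+y^2/b^2\big).$$

*Step 4: the factor $e^{-q/8}$ cancels $\Phi$.* Let $\delta\in I$, and let $y$ attain the minimum $q$. Then $q\le k^3+4k^2\le2k^3$, and in particular $|yv|\le|d|$.

Apply (A2) at time $t_1$ to $d+\delta v$ and $d+yv$. This gives $(\delta-y)^2/8k^5\le3k^3$, so $|\delta-y|\le5k^4$. It follows that
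$$|\delta^2-y^2|/b^2=O(k^{-2}),\qquad\|yv\|_{t_0}\le3k^8\cdot k^{-12}.$$
The seminorms increase with time, so $\|d\|_{t_0}\le\|d+yv\|_{t_1}+3k^{-4}$. Consequently $q\ge\|d\|_{t_0}^2+\delta^2/b^2-O(k^{-2})$ for every $\delta\in I$, and
$$\Phi\,e^{-q/8}\le\big(1+O(k^{-2})\big)\,e^{-\|d\|_{t_0}^2/8}.$$

*Step 5: return to time $t_0$.* The martingale property and (A1) give
$$\mathbb E\big[\bar L_{(z+z')/2}(t_1)\,e^{-\|d\|_{t_0}^2/8}\big]=\int\mu(y)\,w_{t_0}(z+yv,z'+yv)\,dy .$$
Write $w=w_{t_0}(z,z')$. By (A3) with $\rho=k^{-4}$, the right side is at most $(1-k^{-6})^{-1/2}w^{1-\rho}$. Treating the cases $w\ge e^{-k^3}$ and $w<e^{-k^3}$ separately gives $w^{1-\rho}\le e^{1/k}(w+e^{-k^3})$. This additive error and those in (A5) and (A6) total less than $e^{-k^3/9}$. ∎

### The target state

For $j=1,\dots,k$, set
$$v_j=k^{3+15(k-j)}\big(\cos\tfrac{\pi j}k,\ \sin\tfrac{\pi j}k\big),\qquad t^{(j)}=k^{-30(k-j)}.$$
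For $x\in\mathcal X^j$ write $z_x=\sum_{i\le j}x_iv_i$, and define
$$W_j=\sum_{x,x'\in\mathcal X^j}w_{t^{(j)}}(z_x,z_{x'})\prod_{i\le j}\mu\big(\tfrac{x_i+x_i'}2\big).$$

Suppose that two prefixes in $\mathcal X^{j-1}$ first differ at position $i$. Their separation $d$ is a nonzero integer multiple of $v_i$ plus a vector of length at most $4k^{-7}|v_i|$. The sine of the angle between $v_i$ and $v_j$ is at least $2/k$. So Lemma 2 applies with $v=v_j$ and $t=t^{(j)}$.

Since $\sum_{x\in\mathcal X}\mu(x)=1+O(k^{-7})$, the pairs with equal prefixes contribute $O(|\mathcal X|^2/b)=O(k^9)$ in total. Thus $W_1=O(k^9)$ and
$$W_j\le\big(1+O(1/k)\big)W_{j-1}+O(k^9)+|\mathcal X|^{2k}e^{-k^3/9}.$$
It follows that $W_k=O(k^{10})$.

There are $e^{O(k\log k)}$ points $z_x$ with $x\in\mathcal X^k$, at mutual distances at least $k^3/2$. The Gram matrix $\Gamma$ of their coherent states has off-diagonal entries of modulus at most $e^{-k^6/32}$. Orthonormalizing with $\Gamma^{-1/2}$ gives vectors $|e_x\rangle$ within $e^{-k^5}$ of $|z_x\rangle$.

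Let $\nu(x)\propto\prod_i\mu(x_i)$ be normalized on $\mathcal X^k$, and define
$$|\psi\rangle=\sum_x\sqrt{\nu(x)}\,|e_x\rangle .$$
Any unit vector $\phi=\sum_xc_x|z_x\rangle$ has $\|c\|_2\le2$. Hence $\|a\phi\|\le|\mathcal X|^{k/2}\max_x|z_x|\le k^{20k}$, and all states supported on this span have mean photon number at most $N$.

By Cauchy–Schwarz, replacing $|z_x\rangle$ by $|e_x\rangle$ changes each integral in Lemma 1 by at most $2e^{-k^5}$. The bound on $W_k$ and Eq. (A4) now show that, for every Gaussian protocol,
$$\sum_{x,x'}\sqrt{\nu(x)\nu(x')}\;e^{|x-x'|^2/8b^2}\int|\langle G|e_x\rangle\langle e_{x'}|G\rangle|\,dG\le k^{11}.\tag{A7}$$

### Proof of Theorem 1

This last step is the polynomial method, as used for approximate degree [13] and population recovery [14]. For $u\ge0$, define
$$\sigma_u=\sum_{x,x'}\sqrt{\nu(x)\nu(x')}\;e^{-u|x-x'|^2/b^2}|e_x\rangle\langle e_{x'}| .$$
This is the state obtained from $\psi$ by applying phases $e^{i\omega\cdot x}$ with Gaussian $\omega$. Its fidelity is $(\mathbb Ee^{-uD})^k$, where $D=(x_1-x_1')^2/b^2$ for independent samples $x,x'$ from $\nu$.

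We have $\mathbb ED=2+o(1)$ and $\mathbb ED^2=O(1)$. The fidelity at $u=1/k$ therefore tends to $e^{-2}$. It decreases with $u$, so it is at most $1/4$ for all $u\ge1/k$.

Fix a protocol on one copy and a function $f(G)\in[-1,1]$. Let $g(u)$ be the mean of $f$ on $\sigma_u$. Then $g$ is entire, and (A7) gives $|g(u)|\le k^{11}$ for complex $|u|\le1/8$. By Cauchy's estimate, its Taylor polynomial $g_r$ of degree $r$ obeys
$$|g(u)-g_r(u)|\le16u\,k^{11}2^{-r}\qquad(0\le u\le1/16).\tag{A8}$$

*First bound.* Take $r=\lceil11\log_2k\rceil$. Since $|g|\le1$ for real $u\ge0$, we have $|g_r|\le2$ on $[0,1/16]$. Markov's inequality says that a polynomial of degree $r$, bounded by $A$ on an interval of length $l$, has derivative at most $2Ar^2/l$ there. Together with (A8), it gives
$$|g(1/k)-g(0)|\le(64r^2+16)/k.$$
So the records of one copy of $\psi$ and one copy of $\sigma_{1/k}$ are at total variation distance $O(\log^2k/k)$.

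*Second bound.* Assume $\eta>0$, and put $B=7/\eta$ and $r=\lfloor\frac14\sqrt{k/B}\rfloor$. The claimed bound is trivial if $r=0$. Otherwise, following Špalek's use of square nodes [15], take the $r+2$ points
$$0,\qquad 1/k,\qquad Bj^2/k\quad(1\le j\le r).$$
They all lie in $[0,1/16]$.

Let $\lambda$ be the divided difference on these points, scaled to give weight 1 to the point 0. It is a signed measure that annihilates all polynomials of degree at most $r$. Its weight at $1/k$ is negative. Its weight at $Bj^2/k$ has modulus
$$\frac{2\,r!^2}{(Bj^2-1)(r-j)!(r+j)!}\le\frac4{Bj^2},$$
and these moduli sum to less than $\eta$.

The positive and negative parts of $\lambda$ have the same mass, which is at least 1. Normalize them, and let $\sigma_+$ and $\sigma_-$ be the corresponding mixtures of the $\sigma_u$. Then $\sigma_+$ has fidelity at least $1-\eta$, and $\sigma_-$ has fidelity at most $1/4$. By (A8), the means of $f$ on these two states differ by at most $2k^{11}2^{-r}$. Also $r\ge\sqrt{\eta k}/11-1$.

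In both cases the pair of states does not depend on the protocol. Coupling the records one copy at a time shows that $n$ adaptively measured copies give at most $n$ times the single-copy bound on total variation. A successful test needs total variation at least $1/3$, and the theorem follows. ∎

## Appendix B: Homodyne estimation of the fidelity

The following estimator gives the $O(\sqrt N)$ entry of Table I. It is also the final measurement of the feedback protocol. It combines the pattern functions of homodyne tomography [16] with importance sampling of the phase, in the spirit of [1].

**Theorem 2.** *Let $\psi$ be a single-mode pure state of finite energy, and let $\bar n=\langle a^\dagger a\rangle-|\langle a\rangle|^2$. One ideal homodyne measurement, at a suitably distributed random phase, yields a number $Y$ such that, for every input $\sigma$,*
$$\mathbb EY=\langle\psi|\sigma|\psi\rangle,\qquad\mathbb EY^2\le3\sqrt{2\bar n+1}.$$

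*Proof.* For $r\in\mathbb R$ and $\theta\in[0,\pi)$, let $\chi_\sigma(r,\theta)=\operatorname{tr}\sigma e^{irX_\theta}$. Parseval's identity for characteristic functions reads
$$F=\frac1\pi\iint|r|\,\overline{\chi_\psi}\,\chi_\sigma\,dr\,d\theta.$$
Hence $F=\int_0^\pi\operatorname{tr}[\sigma g_\theta(X_\theta)]\,d\theta$, where $g_\theta(x)=\frac1\pi\int|r|\,\overline{\chi_\psi(r,\theta)}\,e^{irx}dr$.

Under the probability density $|r||\chi_\psi|^2/\pi$, the mean of $r^2$ is the squared Hilbert–Schmidt norm of $[a,|\psi\rangle\langle\psi|]$, which equals $2\bar n+1$. By Plancherel's theorem,
$$S:=\int_0^\pi\|g_\theta\|_2^2\,d\theta=2\,\mathbb E|r|\le2\sqrt{2\bar n+1}.$$

Draw $\theta$ with density $q(\theta)=\|g_\theta\|_2^2/S$, measure $X_\theta$, and on outcome $x$ report $Y=g_\theta(x)/q(\theta)$. This is unbiased. With $B_\theta=|g_\theta|(X_\theta)/\|g_\theta\|_2$, its second moment is $S\operatorname{tr}[\sigma\int B_\theta^2\,d\theta]$.

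We bound the integral by the standard dispersive argument. If the $B_\theta$ are unbounded, truncate them first and use monotone convergence. Eigenvectors of $X_\theta$ and $X_{\theta'}$ have squared overlap $1/(4\pi|\sin(\theta-\theta')|)$. Thus $B_\theta B_{\theta'}$ has Hilbert–Schmidt norm at most $(4\pi|\sin(\theta-\theta')|)^{-1/2}$.

The operator on $L^2([0,\pi);\mathcal H)$ with kernel $B_\theta B_{\theta'}$ has the same norm as $\int B_\theta^2\,d\theta$. Schur's test bounds this norm by $(4\pi)^{-1/2}\int_0^\pi(\sin\theta)^{-1/2}d\theta<3/2$. ∎

## Appendix C: Statistical bound for the feedback protocol

**Theorem 3.** *Let $\psi$ be a single-mode pure state of mean photon number at most $N$, where $N\ge2$, and let $0<\epsilon\le1/2$. There is a number*
$$T=O\Big(\log\frac N\epsilon\cdot\log\frac{\log(N/\epsilon)}\epsilon\Big)$$
*and a protocol on $O(T^2/\epsilon^2)$ copies that accepts if $F\ge1-\epsilon/T$ and rejects if $F\le1-\epsilon$, each with probability at least $2/3$. It uses only beam splitters with vacuum ancillas and $\mathrm{poly}(N/\epsilon)$ ideal adaptive homodyne measurements per copy. Nothing is assumed about the energy of $\sigma$.*

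Until the last subsection, we assume that the target contains at most $N$ photons. A tilde on a quadrature means that its mean in the current target state has been subtracted.

### Hiding the mean of a pointer

**Lemma 3.** *Let a pointer mode and a signal mode share a known pure state with at most $N$ photons, and let $Q$ be a pointer quadrature. Split the signal into $m$ equal pieces. They can be homodyned in sequence, with adaptive phases, so that the conditional mean of $Q$ given the record $G$ obeys*
$$\mathbb E\big(\langle Q\rangle_G-\langle Q\rangle\big)^2=O\big(N^3\log(2m)/m\big).$$

*Proof.* The successive conditional means form a martingale, so it suffices to add the variances of its increments.

Expand the current normalized state as $\sum_n\chi_n\otimes|n\rangle$, where $n$ is the photon number of the next piece. Put $P_0=\|\chi_0\|^2$, $P_1=\|\chi_1\|^2$ and $P_2=1-P_0-P_1$. We show that the next increment has conditional variance $O(N(P_1^2+P_2))$. If $P_0<1/2$, this holds for any phase, because $P_1^2+P_2\ge1/4$ and all conditional means are bounded by $2\sqrt N$.

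Otherwise, let $Q'=Q-\langle\chi_0|Q|\chi_0\rangle/P_0$. Its compression to states with at most $N$ photons has norm at most $q=4\sqrt N$. Choose the phase so that
$$\operatorname{Re}\,e^{-i\theta}\langle\chi_0|Q'|\chi_1\rangle=0 .$$

Relative to the standard normal distribution of the outcome $y$, the unnormalized new state is $\chi=\chi_0+v+r$. Here $v=e^{-i\theta}y\chi_1$, and $\|r\|^2$ has mean $P_2$ by the orthogonality of Hermite polynomials. Our choices imply
$$\langle\chi|Q'|\chi\rangle=\langle v|Q'|v\rangle+\langle r|Q'|\chi\rangle+\langle\chi_0+v|Q'|r\rangle .$$
We claim that
$$\frac{|\langle\chi|Q'|\chi\rangle|}{\|\chi\|}\le q\Big(\frac{6\|v\|^2}{\|\chi_0\|}+3\|r\|\Big).\tag{C1}$$
If $\|r\|\ge\|\chi\|$ or $\|v\|\ge\|\chi_0\|/2$, this follows from the trivial bound $q\|\chi\|$. In the remaining case $\|\chi_0\|/2\le\|\chi_0+v\|\le2\|\chi\|$, and it follows from the preceding identity.

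The conditional variance of the increment is at most the Gaussian mean of the square of (C1). This is $O(N(P_1^2+P_2))$, as required.

It remains to average over earlier outcomes, which does not change the reduced state of the unmeasured pieces. Thus $\mathbb EP_2\le N^2/m^2$. If $j$ pieces remain, with total photon number $\hat n_j$, then $P_1\le\langle\hat n_j\rangle/j$. Binomial statistics give
$$\mathbb EP_1^2\le\mathbb E\langle\hat n_j^2\rangle/j^2\le N^2/m^2+N/(jm).$$
Summing over $j$ proves the lemma. ∎

### Testing one scale

Write $\hat n_\alpha=(a-\alpha)^\dagger(a-\alpha)$.

**Lemma 4.** *Let $\psi$ have at most $N$ photons, and suppose that $\langle(\hat n_\alpha+1)(\hat n_\alpha+2)\rangle\le V^2$ for some $\alpha$ and some $V\ge1$. For every $\theta$ and $0<\kappa\le1$, there is a protocol with $\mathrm{poly}(N/\kappa)$ homodyne measurements whose output has mean $\operatorname{tr}R\sigma$ and second moment at most 4 on every input $\sigma$. Here $0\le R\le1$, $R\psi=0$, and for all $\phi$,*
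$$|\langle\psi|\tilde X_\theta|\phi\rangle|^2\le V\big(20\langle\phi|R|\phi\rangle+\kappa\|\phi\|^2\big).$$

*Proof.* Split off a fraction $1/V$ as the pointer $a_p$, and let $Q$ be its quadrature at phase $\theta$. Measure the rest by Lemma 3, so that $\mathbb E\langle\tilde Q\rangle_G^2\le\kappa/2$ for the target.

Let $p(G)$ be the density of the record for the target, which is positive almost everywhere. Let $\psi_G$ be the target's normalized conditional pointer state, and let $u_G\ge1$ be the mean in that state of
$$\hat u=2(a_p-\alpha/\sqrt V)^\dagger(a_p-\alpha/\sqrt V)+1.$$
The normally ordered moments of $a_p-\alpha/\sqrt V$ equal those of $(a-\alpha)/\sqrt V$. Therefore
$$\mathbb Eu_G^2\le\langle\hat u^2\rangle=\frac{4\langle\hat n_\alpha(\hat n_\alpha-1)\rangle}{V^2}+\frac{8\langle\hat n_\alpha\rangle}V+1\le13 .$$

Apply Theorem 2 to the pointer with target $\psi_G$, and output $u_G^{-1/4}(1-Y)$. The conditional second moment is at most $u_G^{-1/2}(1+3\sqrt{u_G})\le4$.

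For input $\phi$, let $\phi_G$ be the unnormalized pointer vector and $\phi_G^\perp$ its component orthogonal to $\psi_G$. The mean output is
$$\langle\phi|R|\phi\rangle=\int u_G^{-1/4}\|\phi_G^\perp\|^2dG,$$
so $0\le R\le1$ and $R\psi=0$. Moreover,
$$V^{-1/2}\langle\psi|\tilde X_\theta|\phi\rangle=\int\sqrt{p(G)}\,\langle\psi_G|\tilde Q|\phi_G\rangle\,dG .$$
Decompose $\tilde Q\psi_G$ into $\langle\tilde Q\rangle_G\psi_G$ and an orthogonal vector. The latter has squared norm $\operatorname{Var}_GQ\le2u_G$. By Cauchy–Schwarz, the integral has modulus at most
$$\sqrt{\kappa/2}\,\|\phi\|+\big(2\,\mathbb Eu_G^{5/4}\,\langle\phi|R|\phi\rangle\big)^{1/2}.$$
Squaring and using $2\cdot13^{5/8}<10$ completes the proof. ∎

### The two experiments

Set
$$\gamma=\frac\epsilon{400},\qquad h=\frac\gamma{66(N+1)},\qquad\ell=\ln\frac1h,\qquad\Lambda=4\ln\frac{90\ell}\gamma .$$

Heterodyning a fraction $s$ of the mode has Kraus operators $K_s=(1-s)^{\hat n/2}e^{\zeta_sa}$. Here $\zeta_s$ is $\sqrt s$ times the conjugate of the outcome. Its reference distribution is complex Gaussian with $\mathbb E_0|\zeta_s|^2=s$.

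We couple all $s\in[0,1]$ by letting $\zeta$ be a complex Brownian motion under $\mathbb P_0$. Taking matrix elements between coherent states shows that $K_s^\dagger K_s$ is a martingale. Define
$$p_s=\|K_s\psi\|^2,\qquad\psi_s=K_s\psi/\sqrt{p_s},\qquad d\mathbb P=p_1\,d\mathbb P_0 .$$

Call $\psi_s$ *localized* if it meets the hypothesis of Lemma 4 with $V=\Lambda/s$ and $\alpha=\sqrt{1-s}\,\bar\zeta_s/s$. Let $\tau$ be the infimum of the times in $[h,1-h]$ at which $\psi_s$ is not localized, with $\tau=1-h$ if there are none.

**Lemma 5.** $\mathbb P(\tau<1-h)\le\gamma$.

*Proof.* The density $p_1$ depends only on $\zeta_1$, so $\omega_s=\zeta_s-s\zeta_1$ is a Brownian bridge under $\mathbb P$. Let
$$H=\sup_{h\le s\le1-h}\frac{|\omega_s|^2}{s(1-s)}.$$
Given the past $\mathcal F_s$, we have $\zeta_1=\zeta_s+\sqrt{1-s}\,\bar\beta$, where $\beta$ is a heterodyne outcome for $\psi_s$. Hence $|\beta-\alpha|^2=|\omega_s|^2/(s^2(1-s))\le H/s$, and
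$$\langle(\hat n_\alpha+1)(\hat n_\alpha+2)\rangle_{\psi_s}=\mathbb E\big[|\beta-\alpha|^4\,\big|\,\mathcal F_s\big]\le\mathbb E[H^2|\mathcal F_s]/s^2 .$$

The time change $u=s/(1-s)$ bounds $H$ by $\sup_{h\le u\le1/h}|B_u|^2/u$ for a complex Brownian motion $B$. Cover this range by at most $4\ell$ intervals $[u_0,2u_0]$. On each, Doob's $L^2$ inequality gives $\mathbb E\sup_ue^{|B_u|^2/4u_0}\le8$. Thus $\mathbb Ee^{H/4}\le32\ell$.

By Doob's maximal inequality, with probability at least $1-\gamma$ we have $\mathbb E[e^{H/4}|\mathcal F_s]\le32\ell/\gamma$ for all $s$. The function $\ln^2(ex)$ is concave for $x\ge1$. On this event, Jensen's inequality gives $\mathbb E[H^2|\mathcal F_s]\le\Lambda^2$. ∎

The *feedback experiment* draws $s\in[h,1-h]$ with density proportional to $1/(s(1-s))$, and draws $\theta\in\{0,\pi/2\}$ uniformly. It heterodynes a fraction $s$. If $\psi_s$ is localized, it applies Lemma 4 to the remainder with $\kappa=1/(16\ell\Lambda)$. Otherwise it outputs 0. Its mean is $\operatorname{tr}\bar R\sigma$ for an operator with $0\le\bar R\le1$ and $\bar R\psi=0$.

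The *screening experiment* catches inputs whose records are atypical for the target. Let
$$\mathcal B=\{\tau<1-h\}\cup\{|\langle0|\psi_{1-h}\rangle|^2<63/64\}.$$
The experiment heterodynes the whole pulse and outputs
$$\mathbb P_0(\mathcal B\,|\,\zeta_1)+1-e^{-2h|\zeta_1|^2}.$$
Its mean is $\operatorname{tr}\hat S\sigma$, where $0\le\hat S\le2$.

The average photon number of $\psi_{1-h}$ is at most $hN$, so $\mathbb P(\mathcal B)\le\gamma+64hN$. Since $\mathbb E|\zeta_1|^2\le N+1$, we obtain $\langle\psi|\hat S|\psi\rangle\le2\gamma$.

### Adding up the scales

Let $\phi\perp\psi$ be a unit vector with finitely many photons. The process
$$M_s=\langle K_s\psi|K_s\phi\rangle/p_s$$
is a $\mathbb P$-martingale with $M_0=0$ and $\mathbb E|M_1|^2=1$. For $s<1$ it is a smooth function of $s$ and $\zeta_s$.

Because $\partial_\zeta K_s=(1-s)^{-1/2}aK_s$, we have
$$\partial_\zeta M_s=\frac{\langle\psi_s|(a-\langle a\rangle)K_s|\phi\rangle}{\sqrt{(1-s)p_s}} .$$
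The derivative in $\bar\zeta$ is the same with $a^\dagger$ in place of $a$. Itô's isometry therefore gives
$$\mathbb E|M_\tau|^2=\mathbb E_0\int_0^\tau\frac{ds}{2(1-s)}\sum_{\theta\in\{0,\pi/2\}}\big|\langle\psi_s|\tilde X_\theta K_s|\phi\rangle\big|^2 .$$

The two quadrature variances sum to at most $4N+2$, so the range $s\le h$ contributes at most $h(4N+2)\le1/8$. For $h\le s<\tau$, use Lemma 4 and $\int_h^{1-h}ds/(s(1-s))\le2\ell$. The result is
$$\mathbb E|M_\tau|^2\le40\ell\Lambda\,\langle\phi|\bar R|\phi\rangle+\tfrac14 .\tag{C2}$$

The event $\mathcal B$ is determined at time $\tau$. Outside it, $\tau=1-h$, and the projector onto $\psi_{1-h}$ is within $1/8$ in norm of the vacuum projector. Splitting the expectation according to $\mathcal B$, we find
$$\begin{aligned}\mathbb E|M_1|^2-\mathbb E|M_\tau|^2&\le\mathbb E_0\big[1_{\mathcal B}\|K_1\phi\|^2\big]+\mathbb E_0\big[1_{\mathcal B^c}\big(\|K_{1-h}\phi\|^2-|\langle\psi_{1-h}|K_{1-h}\phi\rangle|^2\big)\big]\\&\le\mathbb E_0\big[1_{\mathcal B}\|K_1\phi\|^2\big]+\langle\phi|1-(1-h)^{\hat n}|\phi\rangle+\tfrac18\\&\le\langle\phi|\hat S|\phi\rangle+\tfrac18 .\end{aligned}\tag{C3}$$
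The last line holds because the heterodyne mean of $e^{-2h|\zeta_1|^2}$ is represented by the operator $(1+2h)^{-\hat n-1}\le(1-h)^{\hat n}$.

Let $\Pi=1-|\psi\rangle\langle\psi|$. The vectors $\phi$ considered above are dense in the unit sphere of its range. Adding (C2) and (C3) therefore gives
$$\Pi\le64\ell\Lambda\,\bar R+\tfrac85\,\Pi\hat S\Pi .$$
The triangle inequality for the seminorm defined by $\hat S$ gives $\Pi\hat S\Pi\le2\hat S+4\gamma$ and $\hat S\le4\Pi+4\gamma$. Also $\bar R\le\Pi$. With $\mathcal W=64\ell\Lambda\bar R+4\hat S+8\gamma$ and $T_0=64\ell\Lambda+16$, we conclude that
$$1-F\le\operatorname{tr}\mathcal W\sigma\le T_0(1-F)+24\gamma .\tag{C4}$$

### Proof of Theorem 3

Now let $\psi$ have only its *mean* photon number bounded by $N$. Truncate it at $N'=\lceil C(N/\epsilon)^3\rceil$ photons and normalize. This changes its projector by at most $\sqrt{N/N'}$ in norm. If $F'$ is the fidelity of $\sigma$ to the truncated target, then
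$$1-F'\le2(1-F)+2N/N',$$
and the same holds with $F$ and $F'$ exchanged.

Apply (C4) to the truncated target, with $N'$ in place of $N$. For a large enough absolute constant $C$, we have $T_0N/N'\le\epsilon/50$. Put $T=20T_0$, which has the order stated in the theorem.

If $F\ge1-\epsilon/T$, then $\operatorname{tr}\mathcal W\sigma\le0.2\epsilon$. If $F\le1-\epsilon$, then $\operatorname{tr}\mathcal W\sigma\ge0.4\epsilon$. Both experiments have outputs with second moment at most 4. By Chebyshev's inequality, $O(T^2/\epsilon^2)$ runs of each separate the two cases. ∎
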